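# The Price of a Shared Forecaster: Tight Look-back Horizon Bounds in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster shared by a federation must use its look-back window both to predict and to work out which client it is serving. Existing theory shows that this can require a longer window than any client needs alone, but does not say how much longer under squared loss. This paper determines the overhead for $K$ stationary Gaussian clients, with no condition on mixing, spectral radius or signal variance. With $m\ge2$ lags beyond the clients' horizon, the worst-case excess loss of the best shared forecaster, in units of the noise level, lies between $(K^{2/m}-1)/200$ and $K^{C/m}-1$ for an absolute constant $C$. With at most one extra lag it is infinite, even for two autoregressive clients. Tolerance $\delta$ therefore requires, and is achieved by, $\Theta(1+\ln K/\ln(1+\delta))$ extra lags. For many autoregressive clients and $\delta=o(1/\ln K)$, the number is $(2+o(1))\ln K/\delta$. It follows that averaging client-wise horizons gives no loss guarantee, while adding a logarithmic margin to the largest of them does.

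## 1 Introduction

The look-back horizon fixes what a time series forecaster can see. In federated learning, one model serves many clients, so the server must choose one horizon for all of them.

Tang et al. (2025) study this choice by splitting the loss into a Bayesian term and an approximation term. They assign each client the smallest horizon at which its Bayesian loss saturates, and give the server a trimmed mean of these values. Their approximation bound has a curvature part and a sampling part. When the clients' Bayes predictors are linear, it vanishes as the training sets grow.

This leaves out a cost that training data cannot remove. The Bayesian term belongs to a predictor that knows the client, whereas the shared model sees only the window. Two clients may produce similar windows and continue differently. We ask how far the guarantee for a shared model can be improved once this cost is counted, allowing every measurable forecaster. We make three contributions.

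- **Lower bound.** We construct scalar autoregressive federations in which each extra lag acts as one use of a Gaussian channel carrying the client's identity. The excess loss is at least of order $K^{2/m}-1$, and is unbounded for $m\le1$.
- **Upper bound.** We construct a shared forecaster with excess loss at most $K^{C/m}-1$ for arbitrary stationary Gaussian clients. The constant does not depend on their memory, variance or mixing time.
- **Horizon rule.** We determine the required number of extra lags up to an absolute factor for all $K$ and $\delta$. We also identify the exact exponent of the loss for short and for long overheads.

## 2 Related Work

### 2.1 Horizon Selection for Shared Models

Montero-Manso and Hyndman (2021) observe that global models can need more memory than local ones. The closest work to ours is Butera et al. (2026), who attribute this to identification of the generating process. They prove that for Markov processes of order $p$, a window longer than $p$ is necessary to reach the noise level. Their theorem does not quantify the excess loss or give a sufficient length. We do both for Gaussian clients.

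Sharan et al. (2018) show that a window of length $I/\delta$ achieves Kullback–Leibler error $\delta$, where $I$ is the mutual information between past and future, and that this is optimal for hidden Markov models. Their chain-rule argument gives an overhead of $\ln K/\delta$ for logarithmic loss. It does not control squared loss, because an arbitrarily large error can reveal just one bit (Remark 1).

### 2.2 Aggregation of Forecasters

With independent data, competing with the best of $K$ bounded predictors from $m$ samples costs order $\ln K/m$ (Tsybakov 2003). Extensions to time series assume $\phi$-mixing (Alquier and Wintenberger 2012), or forecasts within a bounded distance of the conditional mean (Yang 2004). Giraud, Roueff and Sanchez-Perez (2015) allow unbounded, nonstationary data. Their remainder has order $A^2(1+L)^2(\ln K/m)\ln^2(m/\ln K)$, where $A$ and $L$ bound the $\ell_1$ norms of the moving-average and forecaster coefficients. These quantities are unbounded over the federations we study. For stationary Gaussian data and a list of linear forecasters containing the Bayes predictor, Theorem 4 removes them and the extra logarithms once $m\gtrsim\ln K$.

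We borrow several tools:

- exponential weights (Vovk 1990);
- averaging over window lengths under stationarity (Han, Jana and Wu 2021);
- the commutation of filters used in adaptive denoising (Juditsky and Nemirovski 2009);
- the shift structure of prewindowed least squares (Cioffi and Kailath 1984);
- the channel coding converse of Verdú and Han (1994).

## 3 Preliminary

### 3.1 Time Series Forecasting in Federated Learning

We consider one feature and one-step forecasts. There are $K\ge2$ clients with weights $\pi_k\ge0$ summing to one. Client $k$ observes a centered stationary Gaussian sequence $(x_t)$, with expectation $\mathbb E_k$. This covers the stable autoregressive part of the data generator of Tang et al., seasonal terms with Gaussian coefficients, and long memory. Define
$$L_k(H)=\mathbb E_k\big(x_{H+1}-\mathbb E_k[x_{H+1}\mid x_1,\dots,x_H]\big)^2,\qquad L_{\rm Bayes}(H)=\sum_k\pi_kL_k(H).$$
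The best loss of a single measurable forecaster $\mu$ is
$$L_{\rm shared}(H)=\inf_\mu\sum_k\pi_k\,\mathbb E_k\big(x_{H+1}-\mu(x_1,\dots,x_H)\big)^2 .$$
All three quantities are nonincreasing in $H$.

### 3.2 The Price of Sharing

**Definition 1.** The *price of sharing* with $m$ extra lags is
$$\Gamma(K,m)=\sup\big\{L_{\rm shared}(p+m)-L_{\rm Bayes}(p)\big\}.$$
The supremum is over all $p\ge1$, all weights, and all clients with $\max_kL_k(p)\le1$. We write $\Gamma_{\rm AR}(K,m)$ when the clients are restricted to stable autoregressions of order at most $p$ with unit innovation variance.

The condition $\max_kL_k(p)\le1$ only fixes the unit of loss. For autoregressive clients, $L_{\rm Bayes}(p)=L_{\rm Bayes}(p+m)=1$. The difference in Definition 1 is then exactly the least approximation loss attainable at horizon $p+m$.

## 4 Loss Analysis

### 4.1 Overall Loss Analysis

**Theorem 1 (Price of Sharing).** *There is an absolute constant $C$ such that for every $K\ge2$:*

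1. $\Gamma_{\rm AR}(K,0)=\Gamma_{\rm AR}(K,1)=\infty$.
2. *For every $m\ge2$,*
$$\frac{K^{2/m}-1}{200}\le\Gamma_{\rm AR}(K,m)\le\Gamma(K,m)\le\min\big\{K^{C/m}-1,\ 40m^2K^{2/m}\big\}.$$

In particular, the price has order $K^{2/m}$ for each fixed $m\ge2$. It has order $\ln K/m$ throughout the range $m\ge\max\{2,\ln K\}$.

**Theorem 2 (Sharp Exponent).** *Let $K\to\infty$ and $m=m(K)\ge2$. Then*
$$\ln\big(1+\Gamma_{\rm AR}(K,m)\big)\ge(2-o(1))\frac{\ln K}{m}.$$
*The left side equals $(2+o(1))\ln K/m$ if $m\ln m=o(\ln K)$ or if $\ln^2K=o(m)$.*

The lower bounds are proved in Appendix A, and the upper bounds in Appendices B and C.

**Remark 1.** Stationarity alone gives no finite bound. Let two equally weighted clients repeat the patterns $(0,\dots,0,1,A)$ and $(0,\dots,0,1,-A)$, with $A>1$, period $H+2$ and uniformly random phase. Each has loss at most 1 with a single lag. Their length-$H$ windows agree just before the spike, so $L_{\rm shared}(H)\ge A^2/(H+2)$. The main task in the upper bound is to exclude such sudden disagreement for Gaussian clients.

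### 4.2 Unavoidable Approximation Loss

The hard clients have a strong seasonal pattern of period $p$, so that $x_t\approx x_{t-p}$. Each adds two small coefficients at its own pair of lags. The first $p$ observations reveal almost nothing about the client, but they determine $K$ independent Gaussian codewords of some power $g$. The next $m$ observations transmit the client's codeword in unit noise. Identification fails when $\ln K$ exceeds the capacity $\frac m2\ln(1+g)$, and the forecaster then loses about $g$. This explains the expression $K^{2/m}-1$.

The logarithmic overhead also occurs for clients close to white noise.

**Theorem 3 (Weakly Dependent Clients).** *For every $\varepsilon\in(0,1)$ and all sufficiently large $K$, there is $g>0$ with the following property. Give the clients equal weights, and let client $k$ follow $x_t=\sqrt{g/H}\,x_{t-k}+\xi_t$ with standard normal innovations. Then, for all sufficiently large $H$,*
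$$L_{\rm shared}(H)-1>(2-\varepsilon)\frac{\ln K}{H}.$$

### 4.3 Attainable Approximation Loss

The upper bound uses only the clients' local linear models.

**Theorem 4 (Aggregation without Mixing).** *There is an absolute constant $C_0\ge1$ with the following property. Given an integer $s\ge4$ and $K$ linear forecasters with $q$ lags, one can construct from their coefficients a forecaster $\mu$ with $q+2s$ lags. Consider any centered stationary Gaussian sequence on which one of the $K$ forecasters has loss $\ell\le1$, and let $\ell^*$ be its Bayesian loss at horizon $q+2s$. Then $\mu$ has loss at most*
$$\ell+C_0K^{96/s}\Big(\frac{\ln K}{s}+\ell-\ell^*\Big).$$

The construction first estimates past conditional means with exponential weights. It then selects one forecaster and corrects it with an adaptive ridge filter. A determinant estimate shows that a stationary Gaussian sequence which is small on one block remains predictable on the next, even if it becomes large there.

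## 5 Optimal Horizon $H$

### 5.1 Smallest Sufficient Overhead

Let $m^*(K,\delta)=\min\{m:\Gamma(K,m)\le\delta\}$, and define $m^*_{\rm AR}$ in the same way.

**Theorem 5 (Optimal Overhead).** *For all $K\ge2$ and $\delta>0$,*
$$\max\Big\{2,\ \frac{\ln K}{100\ln(1+\delta)}\Big\}\le m^*_{\rm AR}(K,\delta)\le m^*(K,\delta)\le2+\frac{C\ln K}{\ln(1+\delta)}.$$
*If $K\to\infty$ and $\delta\ln K\to0$, then $m^*_{\rm AR}(K,\delta)=(2+o(1))\ln K/\delta$.*

*Proof.* If $\Gamma_{\rm AR}(K,m)\le\delta$, Theorem 1 gives $m\ge2$ and $K^{2/m}\le1+200\delta\le(1+\delta)^{200}$. Conversely, any $m\ge2$ with $K^{C/m}\le1+\delta$ suffices.

For the last claim, fix $c>0$ and take $m=\lceil c\ln K/\delta\rceil$. Then $\ln^2K=o(m)$, so Theorem 2 gives $\Gamma_{\rm AR}(K,m)=(2/c+o(1))\delta$. Let $c$ approach 2 from each side and use monotonicity in $m$. ∎

### 5.2 Federated Horizon Aggregation

Tang et al. define the client-wise horizon $H_k^*(\delta)=\min\{H:L_k(H)-L_k(H+1)\le\delta\}$. Every mean, trimmed mean or quantile of these values is at most $\max_kH_k^*(\delta)$.

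**Corollary 1 (Limits of Averaging).**

1. *For every $\delta,M>0$, there are two stable autoregressive clients with unit innovations such that $L_{\rm shared}(H)>M$ for all $H\le\max_kH_k^*(\delta)+1$.*
2. *Fix $\varepsilon\in(0,1)$ and a sufficiently large $K$. As $\delta\to0$, there are autoregressive federations with unit innovations, spectral radii tending to zero and $\max_kH_k^*(\delta)\le K$, in which $L_{\rm shared}(H)\le1+\delta$ requires $H>(2-\varepsilon)\ln K/\delta$.*

*Proof.* An autoregression of order $p$ has $H_k^*(\delta)\le p$. The first claim is therefore Theorem 1(1). For the second, apply Theorem 3 at horizon $\lfloor(2-\varepsilon)\ln K/\delta\rfloor$. ∎

Theorem 5 supplies a replacement rule. Take a horizon $p$ at which every client's own loss is acceptable, and add order $1+\ln K/\ln(1+\delta)$ lags.

## 6 Discussion and Conclusion

### 6.1 Limitation and Discussion

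We do not obtain the constant 2 in the upper bound when $m$ lies between the two ranges of Theorem 2. There the exponent is determined only up to an absolute factor, which we have not optimized. We conjecture that 2 is correct throughout.

The upper bounds concern one-step forecasts of centered stationary Gaussian data. They do not cover deterministic trends or seasonal terms with locked phases. The lower bounds are worst-case statements. They hold for every architecture and training set size, provided the model sees only the window. A model that is told the client's identity avoids this cost.

### 6.2 Conclusion

Sharing one forecaster among $K$ Gaussian clients costs $K^{\Theta(1/m)}-1$ in the worst case when the window has $m\ge2$ extra lags. The server's horizon should therefore include a margin for identifying the client. That margin grows logarithmically with the size of the federation and does not depend on how slowly the clients mix.

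## Appendix

Throughout, $\|u\|_n^2=\sum_{t=1}^nu_t^2$. Ties are broken by the smallest index.

### Appendix A: Lower Bound Constructions

**Lemma 1 (Cost of Confusion).** *Under a law $Q$, let $\Lambda_1,\dots,\Lambda_K$ be positive and exchangeable with mean one. Let $Z\sim N(0,I_K)$ be independent of them. Define $dQ_1=\Lambda_1\,dQ$ and*
$$R=\mathbb E_Q\min_c\frac1K\sum_k\Lambda_k(Z_k-c)^2 .$$

*(a) $R\ge\frac12Q_1(\Lambda_2\ge\Lambda_1)$.*

*(b) $R\ge Q_1(\Lambda_1\le\alpha K)-\alpha$ for every $\alpha>0$.*

*(c) If $\ln\Lambda_1$ has mean $(1-2\varepsilon)\ln K$ and variance at most $2\ln K$ under $Q_1$, with $\varepsilon>0$, then $R\ge1-2/(\varepsilon^2\ln K)-K^{-\varepsilon}$.*

*Proof.* Put $\bar\Lambda=\frac1K\sum_k\Lambda_k$ and $\rho_k=\Lambda_k/(K\bar\Lambda)$. The minimizer is $c=\sum_k\rho_kZ_k$. Averaging the minimum over $Z$ gives
$$\bar\Lambda\Big(1-\sum_k\rho_k^2\Big)=\frac1K\sum_k\Lambda_k(1-\rho_k).$$
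Hence $R=\mathbb E_{Q_1}(1-\rho_1)$, which implies (a).

When $\Lambda_1\le\alpha K$ we have $\rho_1\le\alpha/\bar\Lambda$. Exchangeability gives $\mathbb E_{Q_1}[1/\bar\Lambda]=1$, and (b) follows. For (c), take $\alpha=K^{-\varepsilon}$ and apply Chebyshev's inequality. ∎

**Proof of the lower bounds in Theorems 1 and 2.**

**1. The clients.** Fix $m\ge1$ and $g>0$, and use equal weights. Let $p=(2K+1)(m+1)$. Choose $r<1$ close enough to 1 that $\beta=\sqrt{(1-r^2)g/2}<1$. Client $k$ has $h=k(m+1)$ and follows
$$x_t=rx_{t-p}+\beta\,(rx_{t-p+h}-x_{t-h})+\xi_t .$$
Its characteristic polynomial is $a=b\,(1-r\psi)$, where
$$b(z)=1+\beta z^h,\qquad\psi(z)=z^{p-h}\,\frac{z^h+\beta}{1+\beta z^h}.$$
The function $\psi$ is analytic on the closed unit disk and has modulus one on the circle. Thus $a$ has no zero in the closed disk, and the client is stable.

**2. The first $p$ observations.** On the circle,
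$$\frac{1-r^2}{|a|^2}=\frac1{|b|^2}+2\,\mathrm{Re}\sum_{l\ge1}r^l\frac{\psi^l}{|b|^2},\qquad\frac{\psi^l}{|b|^2}=\frac{z^p\psi^{l-1}}{b^2}.$$
The series therefore contributes nothing to Fourier coefficients of index less than $p$ in absolute value. So $G=\sqrt{1-r^2}\,(x_1,\dots,x_p)$ has the covariance matrix associated with the spectral density $|b|^{-2}$. This matrix tends to $I_p$ as $r\to1$.

**3. The remaining observations.** For $1\le t\le m+1$, put
$$y_t=x_{p+t}-rx_t=\sqrt{g/2}\,(rG_{t+h}-G_{p+t-h})+\xi_{p+t}.$$
As $(t,k)$ varies, the indices $t+h$ and $p+t-h$ are all distinct and lie in $\{1,\dots,p\}$. The map from the window to $w=(G,y_1,\dots,y_m)$ is a bijection that does not depend on $k$. Consequently
$$L_{\rm shared}(p+m)-1=\int\min_c\frac1K\sum_kq_k(w)\big(\mathbb E_k[y_{m+1}\mid w]-c\big)^2\,dw,$$
where $q_k$ is the density of $w$ under client $k$.

As $r\to1$, these densities and conditional means converge pointwise to those of the model
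$$G\sim N(0,I_p),\qquad y_t=\sqrt g\,Z_{t,k}+\xi_{p+t},\qquad Z_{t,k}=\frac{G_{t+h}-G_{p+t-h}}{\sqrt2}.$$
The $Z_{t,k}$ are independent standard normals. Let $Q$ make $G\sim N(0,I_p)$ and $(y_1,\dots,y_m)\sim N(0,(1+g)I_m)$ independent. The likelihood ratios of the limit model with respect to $Q$ satisfy
$$\ln\Lambda_k=\frac m2\ln(1+g)+\frac12\sum_{t\le m}\Big(\frac{y_t^2}{1+g}-(y_t-\sqrt gZ_{t,k})^2\Big).$$
Under $Q$ they are exchangeable and independent of $(Z_{m+1,k})_k$. Fatou's lemma gives
$$\Gamma_{\rm AR}(K,m)\ge gR .$$

Under $Q_1$, each summand is the difference of the squares of two standard normals with correlation $(1+g)^{-1/2}$. Hence $\ln\Lambda_1$ is symmetric about $\frac m2\ln(1+g)$. Its variance is $mg/(1+g)\le m\ln(1+g)$.

**4. Choice of $g$.** For Theorem 2, fix $\varepsilon\in(0,\frac12)$ and set $\frac m2\ln(1+g)=(1-2\varepsilon)\ln K$. Lemma 1(c) gives $R\to1$ uniformly in $m$. Since $\ln(1+gR)\ge R\ln(1+g)$, letting $\varepsilon\to0$ proves the claim.

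For Theorem 1 with $K\ge16$ and $m\ge2$, set $g=(K/4)^{2/m}-1$. Lemma 1(b) with $\alpha=\frac14$ gives $R\ge\frac14$. Also
$$g\ge\tfrac14K^{2/m}(1-K^{-1/m})\ge\tfrac18(K^{2/m}-1),$$
which proves the bound in this case.

In the remaining cases, use two clients and give the others weight zero. Let $\bar\Phi$ be the standard normal tail. Conditioning on the codewords in Lemma 1(a) gives
$$\Gamma_{\rm AR}(K,m)\ge\frac g2\,\mathbb E\,\bar\Phi\Big(\sqrt{g\chi^2_m/2}\Big).$$
For $g=2/m$, Jensen's inequality bounds this below by $\bar\Phi(1)/m>0.15/m$. This suffices for $K\le15$ and $m\ge2$, where $K^{2/m}-1\le28/m$.

For $m=1$, the bound is at least $\frac g2\bar\Phi(1)\Pr(\chi_1^2\le2/g)$, which tends to infinity with $g$. The case $m=0$ follows by monotonicity. ∎

**Proof of Theorem 3.** Fix $K$ and $g$, and let $H\to\infty$. Take standard white noise as the reference law. Under it, the likelihood ratio of client $k$ on $x_1,\dots,x_H$ satisfies
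$$\ln\Lambda_k=\sqrt g\,S_k-\frac g2+o_P(1),\qquad S_k=\frac1{\sqrt H}\sum_{t=K+1}^{H-K}x_tx_{t-k}.$$
The vector $(S_k)$ is independent of the last $K$ observations. It converges in law to $N(0,I_K)$ by the central limit theorem for finitely dependent stationary sequences. Moreover,
$$H\,(L_{\rm shared}(H)-1)=g\,\mathbb E\min_c\frac1K\sum_k\Lambda_k(x_{H+1-k}-c)^2 .$$
The integrand is nonnegative and continuous in the log-likelihood ratios and the last $K$ observations. So the lower limit is at least $gR$, where now $\ln\Lambda_1\sim N(g/2,g)$ under $Q_1$. Take $g=(2-\varepsilon/2)\ln K$ and apply Lemma 1(c) with $\varepsilon/8$. ∎

### Appendix B: Short and Long Overheads

In this appendix and the next, $x$ is centered, stationary and Gaussian, and $f_t^1,\dots,f_t^K$ are linear forecasts of $x_t$ with $q$ lags. We fix $k$ such that $e_t=x_t-f_t^k$ has variance at most one. Write
$$D_t^j=f_t^k-f_t^j,\qquad\mathcal F_t=\sigma(x_{1-q},\dots,x_t).$$
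Each $D^j$ is stationary and Gaussian. The index $k$ is used only in the analysis, never by the forecasters.

**Averaging principle.** Suppose $\hat f_t$ is an $\mathcal F_{t-1}$-measurable forecast for each $t$ in a set $I\subseteq\{1,\dots,m+1\}$. Apply the rule defining $\hat f_t$ to the last $q+t-1$ entries of a window of length $q+m$, and average over $t\in I$. By convexity and stationarity, the result has loss at most $|I|^{-1}\sum_{t\in I}\mathbb E(x_t-\hat f_t)^2$.

**Lemma 2 (Selection by Recent Loss).** *Let $J$ minimize $\|x-f^j\|_m$.*

*(a) $\mathbb E|D^J_{m+1}|^m\le2K(4m)^m$.*

*(b) If each $e_t$ is independent of $\mathcal F_{t-1}$, then $\mathbb E|D^J_{m+1}|^n\le K(8n^2/m)^{n/2}$ for integers $1\le n\le m/2$.*

*Proof.* Fix $j$, write $D=D^j$, and let $\gamma>0$. Let $\tilde{\mathbb E}$ denote expectation after reweighting the law by $\exp(-\gamma\|D\|_m^2/2)$ and normalizing. The reweighted law is the conditional law given $\sqrt\gamma D_t+N_t=0$ for $1\le t\le m$, where $N$ is independent standard white noise. It is therefore centered Gaussian, and $\tilde{\mathbb E}e_t^2\le1$.

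Put $v=\gamma\tilde{\mathbb E}D_{m+1}^2$. Then $1+v$ is the $m$-lag prediction error of the stationary sequence $\sqrt\gamma D+N$. The normalizing constant is $\det(I+\gamma T)^{-1/2}$, where $T$ is the covariance of $(D_1,\dots,D_m)$. This determinant is the product of that sequence's prediction errors with $0,\dots,m-1$ lags, each of which is at least $1+v$. Thus, for $F\ge0$,
$$\mathbb E\big[Fe^{-\gamma\|D\|_m^2/2}\big]\le(1+v)^{-m/2}\,\tilde{\mathbb E}F,\qquad\tilde{\mathbb E}|D_{m+1}|^{2n}\le(nv/\gamma)^n.\tag{1}$$

(a) On $\{J=j\}$ we have $\|D\|_m\le2\|e\|_m$, so $1\le\exp(2\gamma\|e\|_m^2-\gamma\|D\|_m^2/2)$. Take $\gamma=1/(16m)$. By convexity,
$$\tilde{\mathbb E}\exp(4\gamma\|e\|_m^2)\le\max_t\tilde{\mathbb E}\exp(e_t^2/4)\le\sqrt2 .$$
Now (1) and Cauchy–Schwarz give
$$\mathbb E\big[|D_{m+1}|^m\mathbf 1_{J=j}\big]\le(1+v)^{-m/2}(16m^2v)^{m/2}\,2^{1/4}\le2(4m)^m .$$

(b) The variable $\mathcal M=\exp\big(-\frac12\sum_{t\le m}e_tD_t-\frac18\|D\|_m^2\big)$ has mean at most one, by successive conditioning. On $\{J=j\}$ we have $1\le\mathcal M^{1/2}\exp(-\|D\|_m^2/16)$. Cauchy–Schwarz and (1) with $\gamma=\frac14$ give
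$$\mathbb E\big[|D_{m+1}|^n\mathbf 1_{J=j}\big]\le\big((4nv)^n(1+v)^{-m/2}\big)^{1/2}\le(8n^2/m)^{n/2},$$
since $(1+v)^{m/(2n)}\ge mv/(2n)$. In both parts, sum over $j$. ∎

**Proof that $\Gamma(K,m)\le40m^2K^{2/m}$.** Let the $f^j$ be the clients' $p$-lag Bayes predictors, and forecast with $f^J_{m+1}$. For $m\ge2$, Lemma 2(a) bounds the $L^2$ norm of $D^J_{m+1}$ by $\theta=4m(2K)^{1/m}\ge8$. Each client's excess loss is then at most $2\theta+\theta^2\le40m^2K^{2/m}$. This also proves Theorem 2 when $m\ln m=o(\ln K)$. ∎

**Proof of Theorem 2 when $\ln^2K=o(m)$.** Use the same $f^j$. Under client $k$, $e_t$ is now the standard normal innovation. Fix $\tau\in(0,1)$ and put $s=\lfloor\tau m\rfloor$.

For $s<t\le m+1$, let $c_t$ be the forecast selected by loss on the preceding $s$ steps. Clip each $f_t^j$ to $[c_t-\tau,c_t+\tau]$, obtaining $\bar f_t^j$. Predict
$$\hat f_t=\sum_j\rho_{t-1}(j)\bar f_t^j,\qquad\rho_t(j)\propto\exp\Big(-\frac12\sum_{i=s+1}^t(x_i-\bar f_i^j)^2\Big).$$
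Put $\Delta_t^j=f_t^k-\bar f_t^j$ and $\bar\Delta_t=f_t^k-\hat f_t$, and let
$$z_t=\sum_j\rho_{t-1}(j)\exp\big(-e_t\Delta_t^j-(\Delta_t^j)^2/2\big).$$
Factor out $\exp(-e_t\bar\Delta_t-\bar\Delta_t^2/2)$ and apply Jensen's inequality in $e_t$. Then apply Hoeffding's lemma, using that the $\Delta_t^j$ lie in an interval of length $2\tau$:
$$\mathbb E[\ln z_t\mid\mathcal F_{t-1}]\le-\frac{\bar\Delta_t^2}2+\ln\sum_j\rho_{t-1}(j)\,e^{-\bar\Delta_t(\Delta_t^j-\bar\Delta_t)}\le-\frac{1-\tau^2}2\bar\Delta_t^2 .$$
Telescoping gives $\sum_t\ln z_t\ge-\ln K-\sum_t\big(e_t\Delta_t^k+(\Delta_t^k)^2/2\big)$. Hence
$$(1-\tau^2)\sum_t\mathbb E\bar\Delta_t^2\le2\ln K+\sum_t\mathbb E(\Delta_t^k)^2 .$$

Let $n=\lceil\ln K\rceil+4$ and $\kappa=8n^2/(s\tau^2)$, so that $\kappa\to0$. We have $|\Delta_t^k|=(|f_t^k-c_t|-\tau)_+$. Once $\kappa\le e^{-4}$, Lemma 2(b) gives
$$\mathbb E(\Delta_t^k)^2\le\tau^{2-n}\,\mathbb E|f_t^k-c_t|^n\le\tau^2K\kappa^{n/2}\le\frac{\tau^2\kappa^2}K=\frac{8n^2\kappa}{sK}=o(1/m).$$
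The averaging principle yields
$$\Gamma_{\rm AR}(K,m)\le\frac{2\ln K+o(1)}{(1-\tau^2)(1-\tau)m}.$$
Let $\tau\to0$. ∎

### Appendix C: The Uniform Upper Bound

For a sequence $u$, let $U_n(u)$ be the lower triangular Toeplitz matrix with first column $(u_1,\dots,u_n)$. For a matrix $Y$, put
$$\Psi(Y)=\ln\det(I+Y^\top Y)=\Psi(Y^\top).$$
The quantity $\Psi(cY)$ is nondecreasing in $c\ge0$. We use four further facts.

- **(P1)** $\Psi$ of a block matrix is at most the sum of $\Psi$ over its blocks.
- **(P2)** $\Psi\big((Y+Y')/\sqrt2\big)\le\Psi(Y)+\Psi(Y')$.
- **(P3)** $\Psi(Y)\le\|Y\|_F^2$.
- **(P4)** $\Psi(YM^{1/2})\le\Psi(Y)+\ln\det M$ whenever $M\succeq I$.

For positive semidefinite $P,P'$ we have $\det(I+P+P')\le\det(I+P)\det(I+P')$. Applying this to block rows and then to block columns gives (P1). Combining it with $(Y+Y')^\top(Y+Y')\preceq2Y^\top Y+2Y'^\top Y'$ gives (P2). Fact (P3) is $\ln(1+t)\le t$. Fact (P4) follows from $I+M^{1/2}Y^\top YM^{1/2}\preceq M^{1/2}(I+Y^\top Y)M^{1/2}$.

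The next lemma is deterministic and places no bound on the entries of $u$.

**Lemma 3 (Prediction from a Determinant).** *For each $B>1$ there are measurable forecasts $\hat u_t=\hat u_t(u_1,\dots,u_{t-1})$ such that, for every real sequence $u$, all $n,s\ge1$ and all $\lambda>0$,*
$$\Psi\big(U_{n+s}(u)/\sqrt\lambda\big)\le s\ln B\quad\Longrightarrow\quad\|u-\hat u\|_n^2\le B^2\lambda .$$

*Proof.* Set $u_t=0$ for $t\le0$. For a finitely supported filter $a=(a_0,a_1,\dots)$, write $(a*u)_t=\sum_ia_iu_{t-i}$ and $\|a\|^2=\sum_ia_i^2$. Define
$$\zeta_t(\lambda)=\min_{a:\,a_0=1}\big\{\|a*u\|_t^2+\lambda\|a\|^2\big\}.$$
This is at least $\lambda$ and is nondecreasing in $t$. Deleting the first row and column of $\lambda I+U_t^\top U_t$ leaves $\lambda I+U_{t-1}^\top U_{t-1}$. The Schur complement formula therefore gives
$$\ln\big(\zeta_t(\lambda)/\lambda\big)=\Psi(U_t/\sqrt\lambda)-\Psi(U_{t-1}/\sqrt\lambda).\tag{2}$$

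**1. The forecaster.** Suppose $u_1,\dots,u_t$ are not all zero. Then $\|a*u\|_t$ is at least the modulus of the first nonzero entry. So $\zeta_t(\lambda)/\lambda$ decreases continuously and strictly from $\infty$ to 1 as $\lambda$ increases. Let $\lambda_t$ solve $\zeta_t(\lambda_t)=B\lambda_t$, and let $a^t$ be the unique minimizer at $\lambda_t$.

Otherwise, and for $t=0$, put $\lambda_t=0$ and $a^t=(1,0,\dots)$. The sequence $\lambda_t$ is nondecreasing. Predict
$$\hat u_t=-\sum_{i\ge1}a_i^{t-1}u_{t-i}.$$

**2. One step.** We claim that
$$(u_t-\hat u_t)^2\le B^2(\lambda_t-\lambda_{t-1}).\tag{3}$$
If $\lambda_{t-1}=0$, the left side is $u_t^2\le B\lambda_t$. Otherwise write $a=a^{t-1}$, $b=a^t$ and $d=b-a$, so $d_0=0$. Expanding the quadratic objective about its minimizer $a$ gives
$$\mathcal Q:=(b*u)_t^2+\|d*u\|_{t-1}^2+\lambda_{t-1}\|d\|^2=\|b*u\|_t^2+\lambda_{t-1}\|b\|^2-B\lambda_{t-1}\le B(\lambda_t-\lambda_{t-1}).$$
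Evaluating $a*(d*u)=d*(a*u)$ at time $t$ gives
$$u_t-\hat u_t=(a*u)_t=(b*u)_t+\sum_{i\ge1}a_i(d*u)_{t-i}-\sum_{i\ge1}d_i(a*u)_{t-i}.$$
By Cauchy–Schwarz, the square of this expression is at most
$$\big(\|a\|^2+\|a*u\|_{t-1}^2/\lambda_{t-1}\big)\,\mathcal Q=B\mathcal Q .$$
This proves (3).

**3. Summation.** Summing (3) gives $\|u-\hat u\|_n^2\le B^2\lambda_n$. The terms in (2) are nonnegative and nondecreasing in $t$. The hypothesis therefore implies $\zeta_n(\lambda)\le B\lambda$, and so $\lambda_n\le\lambda$. ∎

**Lemma 4 (Determinant after a Small Block).** *Let $D$ be centered, stationary and Gaussian, and let $s\ge1$ and $w>0$. With probability at least $1-3e^{-w}$, every $\lambda>\|D\|_s^2$ satisfies*
$$\Psi\big(U_{3s}(D)/\sqrt\lambda\big)\le15s+24w .$$

*Proof.* We may assume $D\not\equiv0$. Let $T$ be the covariance of $(D_1,\dots,D_s)$. Choose $\gamma>0$ so that $M=I+\gamma T$ has $\ln\det M=s+2w$, and put $\lambda_0=s/\gamma$. Markov's inequality gives
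$$\Pr\big(\|D\|_s^2\le\lambda_0\big)\le e^{s/2}(\det M)^{-1/2}=e^{-w}.$$
Outside this event, $\lambda>\lambda_0$.

Split $U_{3s}(D)$ into $s\times s$ blocks. By (P3), each of the three diagonal blocks contributes at most $s\|D\|_s^2/\lambda\le s$. The three blocks below the diagonal have the form $Y=(D_{c+i-j})_{i,j\le s}$ with $c\in\{s+1,2s+1\}$. For such a block, put $W=M^{-1/2}YM^{-1/2}/\sqrt{\lambda_0}$. Using (P4) on both sides and then (P3),
$$\Psi(Y/\sqrt{\lambda_0})\le2(s+2w)+\|W\|_F^2 .$$

We bound the trace and the norm of the covariance of the Gaussian vector $W$. Each row of $Y$ has covariance $T$, so
$$\mathbb E\|W\|_F^2\le\frac s{\lambda_0}\operatorname{tr}(M^{-1}T)\le s .$$
Let $\sigma$ be the spectral measure of $D$ and let $v=(e^{-\mathrm ij\omega})_{j\le s}$. Then $\int vv^*\,d\sigma=T$ and $\|M^{-1/2}v\|^2\le s$. For any real matrix $V$,
$$\mathbb E\langle V,W\rangle^2=\frac1{\lambda_0}\int\big|v^*M^{-1/2}VM^{-1/2}v\big|^2d\sigma\le\frac s{\lambda_0}\operatorname{tr}\big(VM^{-1/2}TM^{-1/2}V^\top\big)\le\|V\|_F^2 .$$

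The covariance eigenvalues $\kappa_i$ of $W$ thus lie in $[0,1]$ and sum to at most $s$. Hence
$$\mathbb E\exp(\|W\|_F^2/4)=\prod_i(1-\kappa_i/2)^{-1/2}\le e^{s/2},$$
and $\|W\|_F^2\le2s+4w$ with probability at least $1-e^{-w}$. Take a union bound over the two values of $c$. Then (P1) gives the total $3s+3(4s+8w)$. ∎

**Proof of Theorem 4.** Let $f^k$ have loss $\ell$. Put $\eta=\ell-\ell^*$ and $\mathcal E=\ln K+s\eta$. For $1\le t\le2s$, let $f_t^*=\mathbb E[x_t\mid\mathcal F_{t-1}]$ and $\xi_t=x_t-f_t^*$. The variable $\xi_t$ is Gaussian, independent of $\mathcal F_{t-1}$, and has variance in $[\ell^*,\ell]$. Therefore $\Delta_t^j=f_t^*-f_t^j$ satisfies $\mathbb E(\Delta_t^k)^2\le\eta$.

**1. Estimating past conditional means.** After observing $x_t$, form
$$\tilde f_t=\sum_j\rho_t(j)f_t^j,\qquad\rho_t(j)\propto\exp\big(-\|x-f^j\|_t^2/4\big).$$
Let $z_t=\sum_j\rho_{t-1}(j)\exp\big(-\xi_t\Delta_t^j/2-(\Delta_t^j)^2/4\big)$. Then
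$$z_t\sum_j\rho_t(j)\,e^{(\Delta_t^j)^2/8}=\sum_j\rho_{t-1}(j)\,e^{-\xi_t\Delta_t^j/2-(\Delta_t^j)^2/8},$$
and the right side has mean at most one. Jensen's inequality gives
$$\mathbb E\ln z_t+\tfrac18\mathbb E(f_t^*-\tilde f_t)^2\le0 .$$
Telescoping and keeping only the term $j=k$ gives $\sum_{t\le2s}\mathbb E\ln z_t\ge-\ln K-s\eta/2$. Hence, with $\nu=\tilde f-f^k$,
$$\mathbb E\|f^*-\tilde f\|_{2s}^2\le8\ln K+4s\eta\le8\mathcal E,\qquad\mathbb E\|\nu\|_{2s}^2\le16\ln K+12s\eta\le16\mathcal E.\tag{4}$$

**2. Selection and correction.** Let $J$ minimize $\|\tilde f-f^j\|_s$, and put $u_t=\tilde f_t-f_t^J$ for $t\le2s$. Set
$$w=2\ln(Ks),\qquad B=\exp(16+24w/s)\le e^{34}K^{48/s}.$$
For $s<t\le2s$, define $\check f_t=f_t^J+\hat u_t$, with $\hat u_t$ from Lemma 3. This forecast is $\mathcal F_{t-1}$-measurable, and $\tilde f_t-\check f_t=u_t-\hat u_t$.

Let $\mathcal G$ be the event that the conclusion of Lemma 4 holds for all of $D^1,\dots,D^K$. Then $\Pr(\mathcal G^c)\le3/(Ks^2)$. For the analysis, extend $\nu$ by zero after time $2s$, and extend $u=D^J+\nu$ accordingly.

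The choice of $J$ gives $\|u\|_s\le\|\nu\|_s$, so $\|D^J\|_s\le2\|\nu\|_{2s}$. On $\mathcal G$, for every $\lambda>4\|\nu\|_{2s}^2$, facts (P2) and (P3) give
$$\Psi\big(U_{3s}(u)/\sqrt{2\lambda}\big)\le15s+24w+3s\|\nu\|_{2s}^2/\lambda\le s\ln B .$$
Apply Lemma 3 with $n=2s$ and let $\lambda$ decrease to $4\|\nu\|_{2s}^2$. This gives $\|u-\hat u\|_{2s}^2\le8B^2\|\nu\|_{2s}^2$ on $\mathcal G$. Together with (4),
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{t=s+1}^{2s}(f_t^*-\check f_t)^2\Big]\le(16+256B^2)\,\mathcal E.\tag{5}$$

**3. The exceptional event.** Let $c_t$ be the forecast selected by loss on the preceding four steps. Lemma 2(a) and $\mathbb E(\Delta_t^k)^4\le3$ give $\mathbb E(f_t^*-c_t)^4\le C_1K$ for an absolute constant $C_1$.

Let $\hat f_t$ be $\check f_t$ clipped to $I_t=[c_t-\sqrt{Ks},\,c_t+\sqrt{Ks}]$. We bound $\mathbb E(f_t^*-\hat f_t)^2$ in three cases.

- If $f_t^*\notin I_t$, the error is at most $2|f_t^*-c_t|$. This case contributes at most $4C_1K/(Ks)=4C_1/s$.
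- If $f_t^*\in I_t$ and $\mathcal G$ fails, the contribution is at most $4Ks\Pr(\mathcal G^c)\le12/s$.
- If $f_t^*\in I_t$ and $\mathcal G$ holds, clipping does not increase the error, and (5) applies.

Since $\mathbb E(x_t-\hat f_t)^2\le\ell+\mathbb E(f_t^*-\hat f_t)^2$, the average loss over $s<t\le2s$ is at most $\ell+C_0K^{96/s}\mathcal E/s$. The averaging principle gives $\mu$. ∎

**Proof that $\Gamma(K,m)\le K^{C/m}-1$.** Write $\bar L=L_{\rm Bayes}$. For $q\ge p$ and $s\ge4$, apply Theorem 4 to the clients' $q$-lag Bayes predictors and average over clients:
$$L_{\rm shared}(q+2s)-\bar L(q)\le C_0K^{96/s}\Big(\frac{\ln K}s+\bar L(q)-\bar L(q+2s)\Big).\tag{6}$$
Put $n=\max\{4,\ln K\}\le6\ln K$ and $A=C_0e^{96}$, and let $\varepsilon=8A(2A+1)n/m$.

**Case $\varepsilon\le1$.** Suppose, for contradiction, that $L_{\rm shared}(p+m)>\bar L(p)+\varepsilon$. For $q\ge p$, define
$$\varphi(q)=\varepsilon+\bar L(p)-\bar L(q)\in[\varepsilon,2].$$
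Starting from $q_0=p$, set $s_i=\lceil2An/\varphi(q_i)\rceil$ and $q_{i+1}=q_i+2s_i$. Then $n\le s_i\le4An/\varphi(q_i)$. Whenever $q_{i+1}\le p+m$, inequality (6) gives
$$\varphi(q_i)\le\frac{An}{s_i}+A\big(\varphi(q_{i+1})-\varphi(q_i)\big),\qquad\text{so}\qquad\varphi(q_{i+1})\ge\Big(1+\frac1{2A}\Big)\varphi(q_i).$$
By induction, for every $i$ we have $\varphi(q_i)\ge\varepsilon\big(1+\frac1{2A}\big)^i$ and
$$q_{i+1}-p\le\frac{8An}\varepsilon\sum_{l\ge0}\Big(1+\frac1{2A}\Big)^{-l}=m .$$
This contradicts $\varphi\le2$. Hence $\Gamma(K,m)\le\varepsilon\le C\ln K/m\le K^{C/m}-1$ for any $C\ge48A(2A+1)$.

**Case $\varepsilon>1$.** Now $\ln K/m$ is at least a positive absolute constant. For $m\ge8$, inequality (6) with $q=p$ and $s=\lfloor m/2\rfloor\ge m/3$ gives
$$\Gamma(K,m)\le C_0K^{288/m}\Big(1+\frac{3\ln K}m\Big)\le C_0K^{291/m}.$$
For $2\le m\le7$, Appendix B gives $\Gamma(K,m)\le1960K^{2/m}$. Since $K^{1/m}$ is bounded away from 1, both bounds are at most $K^{C/m}-1$ for a sufficiently large absolute constant $C$. This completes the proof of Theorem 1. ∎
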